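# Byzantine-resilient Distributed Training via Low-overlap Allocations: The Optimal Trade-off between Redundancy and Server Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

DRACO recovers the exact sum of $B$ gradients from $P$ compute nodes, $s$ of them adversarial, by evaluating each gradient $r=2s+1$ times. Later work lets the parameter server check a few gradients itself. With $c$ checks, the best general guarantee has been $s<r-\frac{r}{c+2}$, which is optimal for the fractional repetition allocation. We show that other allocations do much better, and we determine the optimum over all of them. For every fixed $c$, the largest tolerable number of adversaries is

$$r-\min\Big\{\frac{r}{c+2},\ \frac{r}{c+1}\Big(\frac rP\Big)^{c}\Big\}\pm O_c\big(\sqrt{P\log B}\big).$$

The redundancy needed beyond $s$ thus decays exponentially in $c$, where it previously decayed as $1/c$. We also determine the optimal number of checks up to a constant factor whenever $s<r\le 2P/3$. At $r=s+1$, it is $O(\log B)$ in place of $s$. Our decoders are deterministic, run in polynomial time, and need at most $s\lceil\log_2B\rceil$ extra scalars per node.

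## 1 Introduction

In synchronous distributed training, a parameter server (PS) updates a model with a sum of gradients supplied by compute nodes. Chen, Wang, Charles and Papailiopoulos [1] asked how much redundant computation makes this sum immune to $s$ adversarial nodes. They proved that redundancy $2s+1$ is necessary, and their system DRACO attains it. Since recovery is exact, the training run is the same as one without adversaries.

That lower bound assumes that the PS evaluates no gradient itself. Hofmeister, Maßny, Yaakobi and Bitar [2] allowed a few such evaluations, which we call *checks*, together with short follow-up queries to the nodes. They obtained redundancy $r=s+u$ with $\lfloor s/u\rfloor$ checks, and proved this optimal for fractional repetition. Wüllner, Hofmeister and Maßny [5] recently achieved the same count for every allocation that replicates each sample $r$ times. Under this trade-off, one check lowers the redundancy to about $3s/2$, and reaching $s+1$ takes $s$ checks.

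In this paper we optimize the allocation as well as the decoder. The attack that forces $\lfloor s/u\rfloor$ checks needs many samples that share many nodes. Both allocations used in DRACO contain such samples, but a well-spread allocation does not. The difficulty is to show that no other attack does as much harm. We prove three results.

1. **A sharp redundancy bound.** For every fixed number of checks, we find the optimal relation between $r$ and $s$ over all allocations, up to a lower-order term (Theorem 1). When a tenth of the nodes are adversarial, one check lowers the redundancy to $1.056s$ and two checks lower it to $1.003s$. The previous values were $1.5s$ and $1.333s$.
2. **The number of checks down to redundancy $s+1$.** For all $1\le u\le s$ with $r\le 2P/3$, the optimal number of checks is
$$\Theta\Big(\min\Big\{\frac su,\ \frac{\log(P/u)+u^{-1}\log B}{\log(P/r)}\Big\}\Big)$$
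(Theorem 2). If $B=P\ge 8s^2$, an explicit cyclic allocation reaches $r=s+1$ with a single check (Corollary 9).
3. **Every regular allocation, to within one check.** The optimum for a given allocation is $\tau$ or $\tau+1$, where $\tau$ measures the all-ones submatrices of its allocation matrix. Both values occur (Theorem 3).

Our decoder postpones all checks until it has collected every relevant dispute. It then lists all consistent explanations of these disputes, of which there are at most $r/u$. Only then does it decide what to check.

**Related Work.** Gradient coding was introduced for stragglers in [6]. Jain et al. [3] extended [2] to general allocations with $s+1-u$ checks, and asked for the fundamental limits in that setting.

The closest work on those limits is by Rajesh, Karamchandani and Prabhakaran [4]. They fix a balanced allocation, require every individual result to be recovered, and study the attack of [2] through the allocation graph. They report a protocol with the optimal number of checks for the given allocation, closed forms for cyclic allocations, and the lower bound $\lfloor s/u\rfloor$ for large $B$. The attack behind our lower bounds (Lemma 10), and hence the role of $\tau$, belongs to [2, 4].

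Our contribution is the optimum over allocations, together with decoders that attain it against every attack at low communication cost. The upper bounds are proved from scratch. They do not follow from an analysis of that one attack, since Theorem 3 gives a balanced allocation on which another attack is stronger. Theorem 2 also shows how large $B$ must be for $\lfloor s/u\rfloor$ to hold universally: at $u=1$, one needs $B\ge (P/r)^{s-2}/P$.

We borrow several tools. The encoder is a Reed–Solomon gradient code, as in [1, 3, 7]. Disputes are located by bisection, as in [2, 8], using syndromes as in [5]. Collecting a basis of the error space goes back to [9, 10]. List decoding followed by local computation was used for polynomial computations in [11]. Our first checking rule adapts the minimal specifying sets of query learning [12, 13]. Low-overlap allocations were used in [14] to limit the number of corrupted gradients, without exact recovery.

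## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. An allocation is a matrix $\mathbf A\in\{0,1\}^{P\times B}$, and $N_k=\{j:\mathbf A_{j,k}=1\}$ is the set of nodes holding sample $k$. For $T\subseteq[B]$, let

$$N(T)=\bigcap_{k\in T}N_k,\qquad \lambda_t=\max_{|T|=t}|N(T)|,$$

with $N(\emptyset)=[P]$. We assume that $P\ge2$ and that $P$ divides $B$. The setting of [1] is $B=P$.

**Distributed Training.** Fix one training iteration. Sample $k$ has gradient $\mathbf g_k\in\mathbb R^d$, and the PS needs $\sum_k\mathbf g_k$. The matrix $\mathbf G=[\mathbf g_1,\dots,\mathbf g_B]$ is arbitrary, and arithmetic is exact.

We use the interactive model of [2]. The allocation is fixed in advance, and node $j$ knows $\mathbf g_k$ only if $j\in N_k$. The PS may exchange messages with the nodes. It may also *check* a sample $k$ of its choice, which reveals $\mathbf g_k$.

**Adversarial Compute Node Model.** Up to $s$ nodes, unknown to the PS, may send arbitrary messages during the iteration. They may collude, they know $\mathbf A$, $\mathbf G$ and the protocol, and their computation is unbounded.

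## 3 Robust Distributed Training via Low-overlap Allocations

This section states the results and describes the schemes. The proofs are in Appendix A.

**Definition 1.** The *redundancy ratio* of $\mathbf A$ is $\|\mathbf A\|_0/B$. The allocation is *$r$-regular* if $|N_k|=r$ for all $k$. It is *balanced* if, in addition, each node holds exactly $rB/P$ samples.

**Definition 2.** A scheme *tolerates $s$ adversaries with $c$ checks* if it never makes more than $c$ checks and, for every $\mathbf G$ and every behavior of at most $s$ adversarial nodes, outputs $\sum_k\mathbf g_k$ with probability one.

We call a scheme *efficient* if it is deterministic and has the following costs.

- Each node sends one vector in $\mathbb R^d$, followed by at most $s\lceil\log_2B\rceil$ scalars, one per round.
- Apart from its checks, the PS uses $O(rPd)+\mathrm{poly}(P,\log B)$ operations.

The communication bound equals that of [5] at $r=s+1$; theirs decreases for larger $r$. Our lower bounds allow unlimited communication and computation. Throughout, $u=r-s$ and $\rho=r/P$.

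**Redundancy Bound.** Our main theorem extends the bound $r\ge2s+1$ to any fixed number of checks.

**Theorem 1.** *Fix an integer $c\ge0$. For $r\in[P]$, let $s^*$ be the largest number of adversaries tolerated with $c$ checks by any scheme of redundancy ratio at most $r$. Then*

$$s^*=r-\min\Big\{\frac r{c+2},\ \frac{P\rho^{c+1}}{c+1}\Big\}\pm O_c\big(\sqrt{P\log B}\big).$$

*An efficient scheme with a balanced allocation attains this estimate.*

The error term is $o(P)$ whenever $\log B=o(P)$. For $c=0$ the main term is $r/2$, as in [1]. The first entry of the minimum is the trade-off of [2, 5]. The second is strictly smaller for every $c\ge1$ and $\rho<2/3$.

The next theorem has no additive error, so it also covers small $u$.

**Theorem 2.** *Let $1\le u\le s$ and $r=s+u\le 2P/3$, and put*

$$\Lambda=\frac{\ln(P/u)+u^{-1}\ln B}{\ln(P/r)}.$$

*The least number $c^*$ of checks with which some $r$-regular allocation tolerates $s$ adversaries satisfies*

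$$\tfrac1{12}\min\{s/u,\ \Lambda\}\le c^*\le\min\{s/u,\ \Lambda+2\}.$$

*An efficient scheme with a balanced allocation attains the upper bound.*

Since $\Lambda>1$, the two bounds are within an absolute constant factor. They rest on the following statement about a single allocation.

**Theorem 3.** *Let $\mathbf A$ be $r$-regular with $u\ge1$. Let $c(\mathbf A)$ be the least number of checks with which it tolerates $s$ adversaries, and let*

$$\tau=\max\{t\in\{0,\dots,B\}:\ tu\le\min(s,\lambda_t)\}.$$

*Then*

$$\tau\le c(\mathbf A)\le\min\{\tau+1,\ \lfloor s/u\rfloor\},$$

*and an efficient scheme attains the upper bound. There is a balanced allocation with $c(\mathbf A)=\tau+1$.*

**Optimal Coding Schemes.** Fix an $r$-regular allocation with $r>s$, and distinct reals $\alpha_1,\dots,\alpha_P$. Define $\mathbf W\in\mathbb R^{B\times P}$ by

$$\mathbf W_{k,j}=\prod_{l\notin N_k}(\alpha_j-\alpha_l).$$

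This entry is nonzero exactly when $j\in N_k$. Node $j$ first sends $\sum_k\mathbf W_{k,j}\mathbf g_k$. The PS receives $\mathbf R=\mathbf G\mathbf W+\mathbf E$, where only the adversarial columns of $\mathbf E$ can be nonzero.

The first decoding stage reduces the problem to at most $s$ samples.

**Lemma 4.** *With no checks and at most $s\lceil\log_2B\rceil$ further scalars per node, the PS can find a set $K$ of at most $s$ samples and a claim $y_{j,k}$ for each $k\in K$ and $j\in N_k$, with these properties.*

1. *For each $k\in K$, all honest nodes in $N_k$ claim the same tuple $v^*_k$. It consists of entries of $\mathbf g_k$ at positions known to the PS.*
2. *Given $v^*=(v_k^*)_{k\in K}$, the PS can compute $\sum_{k\in[B]}\mathbf g_k$.*

*Both steps together take $O(rPd)+\mathrm{poly}(P,\log B)$ operations at the PS.*

The second stage lists the candidates for $v^*$. For $v=(v_k)_{k\in K}$, let

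$$S(v)=\{j:\ j\in N_k\text{ and }y_{j,k}\ne v_k\text{ for some }k\in K\}.$$

These nodes must be lying if $v$ is the truth. The list $\mathcal L=\{v:|S(v)|\le s\}$ therefore contains $v^*$.

**Lemma 5.** *We have $|\mathcal L|\le r/u$, and $\mathcal L$ can be computed in $\mathrm{poly}(P)$ operations.*

The third stage finds $v^*$ in the list. After each check, the PS discards the candidates that disagree with the result. A sample is *open* if the remaining candidates do not all agree on it. We give two rules for choosing the checks.

**Star Rule.** This rule works for every regular allocation. For nonempty $\mathcal G\subseteq\mathcal L$, define

$$F(\mathcal G)=\bigcap_{v\in\mathcal G}S(v),\qquad \psi(\mathcal G)=r-|F(\mathcal G)|.$$

> **Algorithm 1.**
> 1. For each $k\in K$, partition $\mathcal L$ by the value of $v_k$. Let $o_k$ be the value of a part with the largest $\psi$, and put $o=(o_k)_{k\in K}$.
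> 2. Choose an inclusion-minimal $H\subseteq K$ such that every $v\in\mathcal L\setminus\{o\}$ differs from $o$ somewhere on $H$. For $k\in H'\subseteq H$, let $\mathcal G(k,H')$ be the set of candidates that, within $H'$, differ from $o$ exactly at $k$. It is nonempty by minimality.
> 3. Put $h=|H|$ and $H_h=H$. For $i=h,\dots,1$, choose $k_i\in H_i$ minimizing $\psi(\mathcal G(k_i,H_i))$, and put $H_{i-1}=H_i\setminus\{k_i\}$.
> 4. Learn $v^*_{k_1},v^*_{k_2},\dots$ in order, stopping at the first disagreement with $o$. Check a sample only if it is open, and otherwise read its value from the list.
> 5. Check arbitrary open samples until one candidate remains.

**Lemma 6.** *Algorithm 1 finds $v^*$ with at most $\min\{\tau+1,\lfloor s/u\rfloor\}$ checks.*

**Chain Rule.** One extra check would change the exponent in Theorem 1, so that theorem needs a second rule. Write $v^{k\to x}$ for $v$ with its $k$th entry replaced by $x$. An open sample $k$ is *collapsible* if, for some $x$, the current list is closed under $v\mapsto v^{k\to x}$.

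> **Algorithm 2.**
> 1. While some open sample is not collapsible, check it and update the list.
> 2. Check all samples that are open at the end of step 1.

Both algorithms take $\mathrm{poly}(P)$ operations. Call an allocation *$(t,\Delta)$-uniform* if $\big||N(T)|-P\rho^{|T|}\big|\le\Delta$ whenever $1\le|T|\le t$.

**Lemma 7.** *Algorithm 2 finds $v^*$, and the following hold.*

1. *If $\lambda_2<2u$, it makes at most one check.*
2. *If $t\ge2$, the allocation is $(t,\Delta)$-uniform, and $u>P\rho^t/t+2\Delta$, it makes at most $t-1$ checks.*

**Cyclic Allocations.** The cyclic code of [1] uses the shifts of an interval. We use the shifts of other subsets of $\mathbb Z_P$.

**Lemma 8.** *For all $t\ge1$ and $r\in[P]$, there is a balanced $r$-regular allocation that is $(t,\Delta)$-uniform with $\Delta=(t+1)\sqrt{t^3P\ln(2B)}$.*

When $s$ is small compared with $P$, an explicit set suffices.

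**Corollary 9.** *If $s\ge2$ and $B=P\ge8s^2$, an efficient scheme with an explicit balanced allocation tolerates $s$ adversaries with redundancy $s+1$ and one check.*

## 4 Numerical Comparison

We ran no training experiments. The table gives the limiting value of $r/s$ from the formulas above, as $P\to\infty$ with $\log B=o(P)$.

| Checks | Guarantee of [1, 2, 5] | Optimum at $s=P/4$ | Optimum at $s=P/10$ |
|---|---|---|---|
| 0 | 2 | 2 | 2 |
| 1 | 1.5 | 1.172 | 1.056 |
| 2 | 1.333 | 1.022 | 1.003 |
| 3 | 1.25 | 1.004 | 1.0003 |

The gain also appears on small clusters. Take $B=P=45$ and $s=5$, a cluster size and adversary count used in [1]. There DRACO needs $r=11$. The bound $\lfloor s/u\rfloor$ gives $r=8$ with one check, or $r=6$ with five checks. Distinct shifts of $\{0,1,4,10,12,17\}$ modulo $45$ share at most one node, so Lemma 7 gives $r=6$ with one check.

For $B=P=1024$, $s=255$ and $r=256$, Theorem 2 gives at most $12$ checks in place of $255$.

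## 5 Conclusion and Open Problems

Once the PS can check gradients, the overlaps of the allocation determine how much redundancy is needed. We found the asymptotically optimal redundancy for every fixed number of checks, and the order of the optimal number of checks for $s<r\le2P/3$.

Three questions remain. First, Theorem 2 leaves a constant factor open, and by Theorem 3 closing it is a Zarankiewicz-type problem. Second, the allocations in Theorems 1 and 2 are chosen at random, and explicit ones would be useful. Third, we have not studied the numerical stability of the decoder.

## A Proofs

The proofs follow the order of the statements. No lemma depends on a theorem.

### A.1 Proof of Theorem 1

We first record the symmetrization attack of [2, 4].

**Lemma 10.** *Let $u\ge0$, $t\ge1$ and $tu\le s$. Suppose that $t$ samples are each held by exactly $s+u$ nodes, and that at least $tu$ nodes hold all of them. Then tolerating $s$ adversaries requires at least $t$ checks.*

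*Proof.* Call the samples $k_1,\dots,k_t$. Choose disjoint sets $L_1,\dots,L_t$ of $u$ nodes that hold all of them. In scenario $0$, every gradient is zero. In scenario $i\in[t]$, we have $\mathbf g_{k_i}=\mathbf 1_d$ and all other gradients are zero.

In every scenario, let the nodes of $L_i$ act as honest nodes would in scenario $i$, and let all other nodes act as in scenario $0$. Scenario $0$ then needs only the $tu\le s$ adversaries in $\bigcup_iL_i$. Scenario $i$ needs only the $s$ adversaries in $N_{k_i}\setminus L_i$. Indeed, a node outside $N_{k_i}$ lies in no $L_j$ and has the same input in scenarios $0$ and $i$.

Fix coins on which the scheme succeeds in all $t+1$ scenarios. If it makes fewer than $t$ checks in scenario $0$, it leaves some $k_i$ unchecked. Its view is then the same in scenario $i$, where the sum is different. ∎

**Upper bound on $s^*$.** Put $t=c+1$. We may assume $\sqrt P\ge t$, since the error term absorbs smaller $P$. Consider an allocation of redundancy ratio at most $r$, and let $r'=\min\{P,r+\lceil\sqrt P\rceil\}$.

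Let $n$ be the number of samples held by at most $r'$ nodes. If $r'=P$, then $n=B$. Otherwise $(B-n)r'\le rB$, so $n\ge B(r'-r)/r'$. In both cases $n\ge\sqrt P$. Enlarge the node sets of these $n$ samples to size exactly $r'$. This preserves tolerance, because nodes can ignore extra samples.

Suppose node $j$ holds $d_j$ of these samples. Among $t$ independent uniform draws from them, a repetition has probability at most $t^2/n$. A uniformly random $t$-subset $T$ of them therefore satisfies

$$\mathbb E|N(T)|\ge\sum_{j}\Big((d_j/n)^t-t^2/n\Big)\ge P\rho^t-t^2\sqrt P,$$

by Jensen's inequality. Fix a $T$ that meets this bound, and set

$$u'=\Big\lfloor\min\Big\{\frac{r'}{t+1},\frac{|N(T)|}t\Big\}\Big\rfloor,\qquad s'=r'-u'.$$

Then $tu'\le s'$ and $tu'\le|N(T)|$. By Lemma 10, $c$ checks do not suffice against $s'$ adversaries. Since

$$s'\le r-\min\Big\{\frac r{t+1},\frac{P\rho^t}t\Big\}+(t+1)\sqrt P+2,$$

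the upper bound follows.

**Lower bound on $s^*$.** Take the allocation of Lemma 8 with $t=c+1$, and decode using Lemmas 4 and 5.

- If $s<r-r/(c+2)$, then $\lfloor s/u\rfloor\le c$, and Lemma 6 applies.
- If $c\ge1$ and $s<r-P\rho^t/t-2\Delta$, then Lemma 7 applies.

For $c=0$ the minimum in the theorem equals $r/2$, so the first case suffices. Since $\Delta=O_c(\sqrt{P\log B})$, the theorem follows. ∎

### A.2 Proof of Theorem 2

**Lower bound.** We use the double counting of [15]. For integers $0\le m\le\rho n/2$, with $\rho n$ an integer,

$$\binom{\rho n}{m}\Big/\binom nm\ge\Big(\frac{\rho}{2-\rho}\Big)^m\ge\rho^{2m}.\tag{A.1}$$

Fix an $r$-regular allocation. Since $u\le s$, we have $\tau\ge1$. Let $t=\lfloor\min\{s/(2u),\Lambda/6\}\rfloor$, and suppose $t\ge1$. Then $tu\le r/2\le\rho B/2$ and $\rho^{-t}\ge(3/2)^t\ge t$. As $6t\le\Lambda$, at least one of two cases holds.

*Case 1: $\rho^{-3t}\le P/u$.* A node holds $\rho B$ samples on average. By convexity and (A.1),

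$$\lambda_t\ge P\binom{\rho B}{t}\Big/\binom Bt\ge P\rho^{2t}\ge u\rho^{-t}\ge tu.$$

*Case 2: $\rho^{-3tu}\le B$.* The expected number of samples common to a uniformly random set of $tu$ nodes is

$$B\binom r{tu}\Big/\binom P{tu}\ge B\rho^{2tu}\ge\rho^{-tu}\ge t.$$

So again $\lambda_t\ge tu$.

Thus $\tau\ge\max\{1,t\}\ge\frac1{12}\min\{s/u,\Lambda\}$, and Lemma 10 gives the lower bound.

**Upper bound.** Choose $\mathbf A$ uniformly among balanced $r$-regular allocations. These exist because $P$ divides $B$. We claim that for every set $Z$ of $m$ nodes and every set $T$ of samples,

$$\Pr[Z\subseteq N(T)]\le\rho^{m|T|}.\tag{A.2}$$

Expose the columns of $T$ one at a time. Suppose all exposed columns contain $Z$, and let $k$ be the next one. The unexposed matrix is uniform given its row and column sums, and the rows of $Z$ have the smallest row sums.

Take $i\in Z$ and $j\notin Z$, and condition also on all rows other than $i$ and $j$. This determines the unexposed columns in which exactly one of these two rows has a one. Row $i$ takes a uniformly random subset of those columns, of a fixed size that is at most half their number. Hence, for every set $Y$ of nodes other than $i$ and $j$,

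$$\Pr[Y\cup\{i\}\subseteq N_k]\le\Pr[Y\cup\{j\}\subseteq N_k],$$

given the exposed columns.

Successive exchanges give $\Pr[Z\subseteq N_k]\le\Pr[Z'\subseteq N_k]$ for every $m$-set $Z'$. The average of the right side over $Z'$ is $\binom rm/\binom Pm\le\rho^m$. This proves (A.2).

Now let $t=\lfloor\Lambda\rfloor+2\ge3$. The expected number of $tu\times t$ all-ones submatrices is at most

$$\binom Bt\binom P{tu}\rho^{t^2u}\le\big(B(P/u)^u\rho^{tu}\big)^t=\rho^{tu(t-\Lambda)}<1.$$

Some balanced allocation therefore has $\tau\le t-1$. By Theorem 3, it needs at most $\min\{t,s/u\}$ checks. ∎

### A.3 Proof of Theorem 3

The lower bound is Lemma 10, and the upper bound follows from Lemmas 4, 5 and 6. It remains to construct the example.

Let $r=7$ and $s=6$. Start with four samples and ten nodes. For $a\in\{0,\dots,4\}$, scenario $a$ has $\mathbf g_k=\mathbf 1_d$ for $k\le a$ and all other gradients zero. Each node acts as an honest node would in one fixed scenario, as follows.

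| Number of nodes | Samples held | Acts as in scenario | Is honest in scenarios |
|---|---|---|---|
| 2 | 2, 3, 4 | 0 | 0, 1 |
| 1 | 1, 3, 4 | 0 | 0 |
| 1 | 3, 4 | 0 | 0, 1, 2 |
| 1 | 1, 3, 4 | 1 | 1, 2 |
| 1 | 1, 2, 4 | 3 | 2, 3 |
| 1 | 1, 2 | 4 | 2, 3, 4 |
| 1 | 1, 2, 4 | 4 | 4 |
| 2 | 1, 2, 3 | 4 | 3, 4 |

Each sample is held by seven nodes, and any three samples share exactly two nodes. In each scenario four of the ten nodes are honest, so six adversaries suffice.

To balance the allocation, let $P=1025$ and identify the ten nodes with $2^0,\dots,2^9\in\mathbb Z_P$. The nonzero differences of these residues are distinct. Take all $P$ cyclic shifts of each of the four node sets, so that $B=4P$. Sets shifted by different amounts share at most one node. Hence $\lambda_3=2$ and $\tau=2$.

The new samples have zero gradients, and the new nodes are honest. All nodes then behave identically in the five scenarios, whose sums are distinct. A check has at most two outcomes across these scenarios, so two checks cannot distinguish all five. Thus $c(\mathbf A)=3$. ∎

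### A.4 Proof of Lemma 4

Let $\mathcal C\subseteq\mathbb R^P$ consist of the evaluations at $\alpha_1,\dots,\alpha_P$ of polynomials of degree at most $P-r$. It contains every row of $\mathbf W$. Let $\mathcal U$ be the space of vectors supported on the adversarial nodes. Nonzero vectors of $\mathcal C$ have weight at least $r>s$, so $\mathcal C\cap\mathcal U=\{0\}$.

**Collecting claims.** The PS maintains a space $\mathcal V$, initially $\mathcal C$. While some row $i$ of $\mathbf R$ lies outside $\mathcal V$, it runs a bisection. The bisection maintains an interval $I\subseteq[B]$ and a vector $\mathbf b$ such that

$$\mathbf b\notin\mathcal V,\qquad \mathbf b-\sum_{k\in I}\mathbf G_{i,k}\mathbf W_{k,\cdot}\in\mathcal U.$$

It starts from $I=[B]$ and $\mathbf b=\mathbf R_{i,\cdot}$. In each round, the PS takes the first half $I'$ of $I$ and asks each node $j$ for $\sum_{k\in I'}\mathbf G_{i,k}\mathbf W_{k,j}$. Let $\mathbf b'$ be the vector of replies. At least one of $\mathbf b'$ and $\mathbf b-\mathbf b'$ lies outside $\mathcal V$. So one of the pairs $(I',\mathbf b')$ and $(I\setminus I',\mathbf b-\mathbf b')$ preserves the invariant.

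After at most $\lceil\log_2B\rceil$ rounds, the $a$th bisection ends with a single sample $k_a$ and a vector

$$\mathbf b^a=\mathbf G_{i_a,k_a}\mathbf W_{k_a,\cdot}+\mathbf e^a,\qquad \mathbf e^a\in\mathcal U.$$

The PS adds $\mathbf b^a$ to $\mathcal V$. This raises the dimension of $\mathcal V$, which stays inside $\mathcal C\oplus\mathcal U$. There are therefore at most $s$ bisections.

Let $K$ be the set of samples $k_a$, and define

$$v_k^*=(\mathbf G_{i_a,k})_{a:k_a=k},\qquad y_{j,k}=(\mathbf b^a_j/\mathbf W_{k,j})_{a:k_a=k}.$$

Property 1 holds because each $\mathbf e^a$ vanishes on honest nodes.

**Recovering the sum.** Given $v^*$, the PS computes every $\mathbf e^a$. Let $D$ be the union of their supports, so $|D|\le s$. At termination every row of $\mathbf R$ lies in $\mathcal V$. Hence every row of $\mathbf E$ lies in

$$(\mathcal C+\mathrm{span}\{\mathbf e^a\})\cap\mathcal U=\mathrm{span}\{\mathbf e^a\}.$$

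The columns of $\mathbf R$ outside $D$ are therefore correct. They are values of the vector polynomial $\sum_k\mathbf g_k\prod_{l\notin N_k}(x-\alpha_l)$, whose coefficient of $x^{P-r}$ is $\sum_k\mathbf g_k$. Choose a set $J$ of $P-r+1$ nodes outside $D$. Lagrange interpolation gives

$$\sum_k\mathbf g_k=\sum_{j\in J}\frac{\mathbf R_{\cdot,j}}{\prod_{l\in J\setminus\{j\}}(\alpha_j-\alpha_l)}.$$

**Cost.** The space $\mathcal V$ has codimension at most $r-1$, so a parity-check matrix tests membership in $O(rP)$ operations. This matrix is recomputed at most $s$ times. A row that has passed the test never needs to be tested again. The stated bound follows. ∎

### A.5 Proof of Lemma 5

The list is finite. Indeed, each entry $v_k$ of a candidate must be claimed by some node, since otherwise $S(v)\supseteq N_k$. Also, $u\le\psi(\mathcal G)\le r$ for all nonempty $\mathcal G\subseteq\mathcal L$, and $\psi$ is nondecreasing under inclusion.

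Say that $k$ *separates* nonempty sets $\mathcal G,\mathcal G'\subseteq\mathcal L$ if $v_k\ne v'_k$ for all $v\in\mathcal G$ and $v'\in\mathcal G'$. In that case, a node's claim about $k$ cannot match candidates in both sets. Hence

$$N_k\subseteq F(\mathcal G)\cup F(\mathcal G').\tag{A.3}$$

Since $F(\mathcal G\cup\mathcal G')=F(\mathcal G)\cap F(\mathcal G')$ and $|N_k|=r$, inclusion–exclusion gives

$$\psi(\mathcal G\cup\mathcal G')=\psi(\mathcal G)+\psi(\mathcal G')+\big|(F(\mathcal G)\cup F(\mathcal G'))\setminus N_k\big|.\tag{A.4}$$

Every set of at least two candidates splits into two parts separated by some sample. By induction, $\psi(\mathcal G)\ge u|\mathcal G|$. Thus $|\mathcal L|\le r/u$.

To compute $\mathcal L$, add the samples of $K$ one at a time. The restriction of a candidate to a subset of $K$ is a candidate for that subset, and the bound $r/u$ holds for every subset. So each step extends at most $r/u$ candidates by at most $r$ claimed values, and keeps those with $|S(v)|\le s$. ∎

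### A.6 Proof of Lemma 6

The algorithm never discards $v^*$, so it is correct.

**A bound for any sequence of checks.** Suppose that checks of open samples $l_1,\dots,l_m$ produce lists $\mathcal M_0\supsetneq\dots\supsetneq\mathcal M_m$. Sample $l_a$ separates $\mathcal M_a$ from $\mathcal M_{a-1}\setminus\mathcal M_a$, and $F(\mathcal M_0)\subseteq F(\mathcal M_a)$. By (A.4),

$$\psi(\mathcal M_{a-1})\ge\psi(\mathcal M_a)+u+|F(\mathcal M_0)\setminus N_{l_a}|.$$

Summing and using $\psi(\mathcal M_m)\ge u$, we obtain

$$\sum_{a=1}^m|F(\mathcal M_0)\setminus N_{l_a}|\le\psi(\mathcal M_0)-(m+1)u.\tag{A.5}$$

Let $n$ be the total number of checks. Applying (A.5) to the whole run gives $(n+1)u\le r$, that is, $nu\le s$. To prove $n\le\tau+1$, it now suffices to find a set $T$ with $|T|\ge n-1$ and $|N(T)|\ge|T|u$.

**Nodes shared by the first samples.** Fix $2\le i\le h$. For $j\le i$, write

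$$\mathcal G_j=\mathcal G(k_j,H_i),\qquad F_j=F(\mathcal G_j),\qquad L_j=N_{k_j}\setminus F_j.$$

For $l\ne j$, sample $k_j$ separates $\mathcal G_j$ from $\mathcal G_l$, so $L_j\subseteq F_l$ by (A.3). In particular, the sets $L_j$ are disjoint.

Put $L=\bigcup_{j<i}L_j$. Then $L\subseteq F_i$, and $L\setminus N_{k_j}\subseteq F_j\setminus N_{k_j}$ for each $j<i$. So $X=L\cap N(H_{i-1})$ is a subset of $F_i$ with

$$|X|\ge\sum_{j<i}\big(|N_{k_j}\setminus F_j|-|F_j\setminus N_{k_j}|\big)=\sum_{j<i}\psi(\mathcal G_j)\ge\psi(\mathcal G_i)+(i-2)u.\tag{A.6}$$

The last inequality uses the choice of $k_i$ in step 3.

**No disagreement in step 4.** In this case only $o$ remains, and $n\le h$. If $h\le1$, we are done. Otherwise (A.6) with $i=h$ shows that $T=H_{h-1}$ works.

**First disagreement at $k_i$.** Let $\mathcal M_0$ be the list after step 4, and let $l_1,\dots,l_m$ be the checks of step 5. Then $n\le i+m$. We claim that there is a set

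$$X\subseteq F(\mathcal M_0)\cap N(H_{i-1})\quad\text{with}\quad|X|\ge\psi(\mathcal M_0)+(i-2)u.$$

For $i\ge2$, this follows from (A.6), because $\mathcal M_0\subseteq\mathcal G_i$.

For $i=1$, let $\mathcal O=\{v\in\mathcal L:v_{k_1}=o_{k_1}\}$. Step 1 gives $\psi(\mathcal M_0)\le\psi(\mathcal O)$, and (A.4) gives $\psi(\mathcal M_0)+\psi(\mathcal O)\le r$. So $X=F(\mathcal M_0)$ has size $r-\psi(\mathcal M_0)\ge\psi(\mathcal M_0)$, which proves the claim.

Now let $T=H_{i-1}\cup\{l_1,\dots,l_m\}$, a set of $i-1+m\ge n-1$ samples. By (A.5),

$$|N(T)|\ge|X|-\psi(\mathcal M_0)+(m+1)u\ge(i-1+m)u.\qquad∎$$

### A.7 Proof of Lemma 7

After step 2 no sample is open, so only $v^*$ remains.

Suppose the algorithm makes $n$ checks. Call those of step 2 $k_1,\dots,k_b$. Call those of step 1 $k_{b+1},\dots,k_n$, in reverse chronological order. We construct $v^1,\dots,v^n\in\mathcal L$ with two properties.

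- **(a)** For each $i\ge2$, the candidates $v^1,\dots,v^{i-1}$ agree at $k_i$, and $v^i$ differs from them there.
- **(b)** Any two of the candidates differ on at least two samples.

**Construction.** At the start of step 2, each $k_i$ with $i\le b$ can be collapsed to some value $x_i$. Since $k_i$ is open, some candidate differs from $x_i$ there. Collapse all its other open entries to obtain $v^i$, which is still in the list. The candidates $v^1,\dots,v^b$ satisfy (a) and (b).

For $i>b$, let $\mathcal M$ be the list just before $k_i$ was checked, and let $x=v^*_{k_i}$. Since $k_i$ was not collapsible, there is $v^i\in\mathcal M$ with $(v^i)^{k_i\to x}\notin\mathcal M$. In particular, $v^i_{k_i}\ne x$. The candidates $v^1,\dots,v^{i-1}$ survived this check, so they lie in $\mathcal M$ and equal $x$ at $k_i$. This gives (a). If one of them differed from $v^i$ only at $k_i$, it would equal $(v^i)^{k_i\to x}$, which is not in $\mathcal M$. This gives (b).

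**Part 1.** If $n\ge2$, then $v^1$ and $v^2$ differ on two samples $k$ and $l$. By (A.3), $|N_k\cup N_l|\le|S(v^1)\cup S(v^2)|\le2s$. Hence $\lambda_2\ge2r-2s=2u$.

**Part 2.** Suppose $n\ge t$. For $2\le i\le t$, let $T_i=\{k_2,\dots,k_{i-1}\}$. By (a), the restrictions of $v^1,\dots,v^{i-1}$ to $T_i$ are distinct. So at most one of these candidates agrees with $v^i$ on $T_i$.

If there is such a candidate, then by (b) it differs from $v^i$ at some sample $l_i\notin T_i\cup\{k_i\}$. If there is none, put $l_i=k_1$. Define

$$X_i=N_{k_i}\cup N(T_i\cup\{l_i\}).$$

For every $a<i$, each node of $X_i$ holds a sample on which $v^a$ and $v^i$ differ. Thus $X_i\subseteq S(v^a)\cup S(v^i)$.

Suppose node $j$ lies in exactly $q$ of the sets $X_2,\dots,X_t$. Consider $v^1$ together with the $q$ corresponding candidates. For any two of them, $j$ lies in $S(v)$ for at least one. So $j$ lies in at least $q$ of the sets $S(v^1),\dots,S(v^t)$. Summing over nodes gives

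$$\sum_{i=2}^t|X_i|\le ts.$$

By uniformity,

$$|X_i|=r+|N(T_i\cup\{l_i\})|-|N(T_i\cup\{l_i,k_i\})|\ge r+P\rho^{i-1}-P\rho^i-2\Delta.$$

The sum telescopes, and $P\rho=r$. We obtain $ts\ge tr-P\rho^t-2t\Delta$. This says $u\le P\rho^t/t+2\Delta$, contrary to the hypothesis. ∎

### A.8 Proof of Lemma 8

We use McDiarmid's inequality [16]. If $f$ is a function of independent variables, and changing variable $i$ changes $f$ by at most $c_i$, then

$$\Pr[|f-\mathbb Ef|>\delta]\le2\exp\Big(-2\delta^2\Big/\sum_ic_i^2\Big).$$

Index the nodes by $\mathbb Z_P$ and the samples by $(b,a)\in[B/P]\times\mathbb Z_P$. Draw independent Bernoulli$(\rho)$ bits $\xi_{b,x}$. Give sample $(b,a)$ to node $j$ when $\xi_{b,j-a}=1$. For $1\le|T|\le t$,

$$|N(T)|=\sum_j\prod_{(b,a)\in T}\xi_{b,j-a}.$$

Each product involves distinct bits, so the mean is $P\rho^{|T|}$.

Suppose $m_b$ members of $T$ have first index $b$. Changing a bit $\xi_{b,x}$ then changes $|N(T)|$ by at most $m_b$, so $\sum_ic_i^2\le Pt^2$. Take $\delta=\sqrt{t^3P\ln(2B)}$. Each of the at most $B^t$ sets $T$ deviates from its mean by more than $\delta$ with probability at most $2(2B)^{-2t}$. Hence some outcome has no such deviation.

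In that outcome, the case $|T|=1$ shows that each block $\xi_{b,\cdot}$ has weight within $\delta$ of $r$. Change at most $\delta$ bits in each block to make its weight exactly $r$. This changes each $|N(T)|$ by at most $\delta\sum_bm_b\le t\delta$. The resulting allocation is $r$-regular, balanced and $(t,(t+1)\delta)$-uniform. ∎

### A.9 Proof of Corollary 9

For every prime power $q$, Singer [17] constructs $q+1$ residues modulo $q^2+q+1$ whose nonzero differences are all distinct. Take $q$ to be a power of two with $s\le q\le2s-1$. Let $D$ consist of $s+1$ of these residues, viewed as integers in $[0,q^2+q]$.

The nonzero differences of $D$ are distinct integers. They remain distinct modulo $P$, because $2(q^2+q)<8s^2\le P$. The allocation $N_k=k+D\subseteq\mathbb Z_P$ is therefore balanced, with $r=s+1$ and $\lambda_2\le1<2u$. Lemmas 4, 5 and 7 complete the proof. ∎
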